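# A short proof of convergence for an adapted implicit discretization of slowly damped second order systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the implicit Euler scheme of Horsin and Jendoubi for a second order gradient system whose damping is bounded and at least $c(1+t)^{-\beta}$, with time steps adapted to $\beta$. For a $C^1$ semiconvex potential with Łojasiewicz exponent $\theta\in(0,\frac12]$, and for $0<\beta<\theta/(1-\theta)$, we give a short and elementary proof that bounded discrete trajectories converge to an equilibrium. It contains their convergence theorem, rate included, and does not need their assumption that all critical points are global minimizers.

**Mathematics Subject Classification:** 65K05, 65L20, 90C26, 37N40.

**Key words:** implicit scheme, variable time step, slowly decaying damping, numerical dissipation, Łojasiewicz gradient inequality, convergence rates.

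## 1 Introduction

This note is concerned with the long time behavior of a backward Euler approximation of

$$\ddot x(t)+a(t)\dot x(t)+\nabla F(x(t))=0,\qquad t\ge0, \tag{1}$$

where $F:\mathbb R^d\to\mathbb R$ is a potential and the damping $a$ may tend to $0$. The model case is $a(t)=(1+t)^{-\beta}$ with $0<\beta<1$; see [3] for background.

Smoothness of the potential does not force bounded trajectories to converge, even for first order gradient flows [10]. Analyticity does, through the gradient inequality of Łojasiewicz [8]. Haraux and Jendoubi carried this method over to (1), for constant damping in [5] and for slowly decaying damping in [6]. Horsin and Jendoubi [7, Theorem 3.7] then obtained a discrete counterpart of [6], with a rate, for an implicit scheme whose step decreases like the lower bound on $a$.

Their proof, the only one we know, has four stages:

1. The energy is perturbed by a multiple of $(1+t_n)^{-\beta}\langle\nabla F(u_n),v_n\rangle$, and a long computation shows that the result decreases.
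2. The $\omega$-limit set is identified, using the assumption that every critical point minimizes $F$.
3. A decay rate for the perturbed energy is derived by a case distinction, as in [9].
4. This rate is summed over dyadic blocks.

Our proof of the same result (theorem 3.2 below) rests on two observations. First, the scheme dissipates the quantity $\frac12\|v_{n+1}-v_n\|^2$, which is discarded in [7, (10)]. If it is kept, the energy controls the whole step in phase space, and no perturbation is needed. Second, the length of one dyadic block of the trajectory bounds the energy at the end of that block, and this energy bounds the length of the next block. The resulting recursion gives convergence and the rate at once. Stages 1 to 3 thus disappear, and so does the assumption on the critical points.

Several ingredients are borrowed. The idea that the dissipation of the backward Euler scheme makes the discrete problem easier than the continuous one is that of Pierre and Rogeon [11], who treated a wave equation with constant damping and constant step. The two inequalities of proposition 2.1 are of the "sufficient decrease" and "relative error" types of [2]. The variable-coefficient theorem of [4] requires the product of their two coefficients to stay away from $0$, whereas ours tends to $0$ with the step. The use of the Cauchy–Schwarz inequality on dyadic blocks is taken from [7], and lemma 3.1 is a variant of a standard compactness argument (compare [1]). What we add is the use of numerical dissipation with vanishing steps and the recursion (12) between block lengths. No result from these papers is used in the proofs.

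Section 2 describes the scheme and its energy inequality. Convergence is proved in section 3, and section 4 treats an example not covered by the theorem of [7].

## 2 The variable time-step scheme and its energy

The assumptions (2), (3) and (4) below are in force throughout. Let $F\in C^1(\mathbb R^d)$ be semiconvex: for some $c_F\ge0$,

$$\forall x,y\in\mathbb R^d\qquad F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-\frac{c_F}2\|y-x\|^2. \tag{2}$$

By Taylor's formula, this holds whenever $\nabla F$ is $c_F$-Lipschitz. The damping satisfies, for some $c,A>0$ and $\beta\in(0,1)$,

$$\forall t\ge0\qquad \frac c{(1+t)^\beta}\le a(t)\le A. \tag{3}$$

The time grid is that of [7]:

$$t_n=c_1n^\gamma,\qquad \gamma=\frac1{1+\beta},\qquad c_1>0,\qquad \frac{c}{\gamma c_1^{1+\beta}}>\frac{c_F}2. \tag{4}$$

With $\Delta t_n=t_{n+1}-t_n$, the scheme reads

$$\begin{cases}\dfrac{u_{n+1}-u_n}{\Delta t_n}=v_{n+1},\\[2mm] \dfrac{v_{n+1}-v_n}{\Delta t_n}=-a(t_{n+1})v_{n+1}-\nabla F(u_{n+1}).\end{cases} \tag{5}$$

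To a solution we attach its energy, its step length and its residual:

$$E_n=\tfrac12\|v_n\|^2+F(u_n),\qquad \sigma_n=\|u_{n+1}-u_n\|+\|v_{n+1}-v_n\|,\qquad R_n=\|v_n\|+\|\nabla F(u_n)\|.$$

**Proposition 2.1.** *There is $\delta>0$ such that every solution of (5) satisfies, for $n$ large enough,*

$$\delta\,\sigma_n^2\le E_n-E_{n+1}, \tag{6}$$

$$\Delta t_n\,R_{n+1}\le(1+A)\,\sigma_n. \tag{7}$$

*Proof.* By (5),

$$v_{n+1}-v_n=-a(t_{n+1})(u_{n+1}-u_n)-\Delta t_n\nabla F(u_{n+1}). \tag{8}$$

Hence $\Delta t_n\|\nabla F(u_{n+1})\|\le\|v_{n+1}-v_n\|+A\|u_{n+1}-u_n\|$. Adding $\Delta t_n\|v_{n+1}\|=\|u_{n+1}-u_n\|$ gives (7).

The scalar product of (8) with $v_{n+1}=(u_{n+1}-u_n)/\Delta t_n$ is

$$\tfrac12\|v_{n+1}\|^2-\tfrac12\|v_n\|^2+\tfrac12\|v_{n+1}-v_n\|^2=-\frac{a(t_{n+1})}{\Delta t_n}\|u_{n+1}-u_n\|^2+\langle\nabla F(u_{n+1}),u_n-u_{n+1}\rangle.$$

Bounding the last term by (2), we obtain

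$$E_n-E_{n+1}\ge\Big(\frac{a(t_{n+1})}{\Delta t_n}-\frac{c_F}2\Big)\|u_{n+1}-u_n\|^2+\tfrac12\|v_{n+1}-v_n\|^2.$$

Now $\Delta t_n\sim\gamma c_1n^{\gamma-1}$ and $(1+t_{n+1})^{-\beta}\sim c_1^{-\beta}n^{\gamma-1}$, since $\gamma\beta=1-\gamma$. By (3) and (4), the coefficient in parentheses therefore has a positive lower limit, and (6) follows. □

**Remark 2.2.** If $F$ is bounded from below, (5) has a solution for all initial data. It suffices to take for $u_{n+1}$ a minimizer of the coercive function

$$u\mapsto F(u)+\frac{1+a(t_{n+1})\Delta t_n}{2(\Delta t_n)^2}\|u-u_n\|^2-\frac{\langle v_n,u\rangle}{\Delta t_n}.$$

If $F$ itself is coercive, then $(u_n)$ is bounded for every solution, because $F(u_n)\le E_n$ and $(E_n)$ is eventually nonincreasing.

## 3 Asymptotic behavior of the discrete trajectories

Let $\mathcal S=\{b\in\mathbb R^d:\nabla F(b)=0\}$. As in [7], we assume that there is $\theta\in(0,\frac12]$ such that

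$$\forall b\in\mathcal S\ \ \exists r_b,\nu_b>0:\qquad \|u-b\|<r_b\ \Longrightarrow\ \|\nabla F(u)\|\ge\nu_b|F(u)-F(b)|^{1-\theta}. \tag{9}$$

Below, $C$ denotes a positive constant independent of $n$ and $k$, whose value may change from one inequality to the next.

**Lemma 3.1.** *Assume (9), and let $(u_n,v_n)$ solve (5) with $(u_n)$ bounded. Then $(E_n)$ has a finite limit $E_\infty$. For $n$ large enough, $e_n:=E_n-E_\infty$ is nonnegative and nonincreasing, and*

$$e_n^{1-\theta}\le CR_n. \tag{10}$$

*Proof.* The sequence $(E_n)$ is eventually nonincreasing by (6), and it is bounded below by $\inf_nF(u_n)>-\infty$. Only (10) remains to be proved.

If (10) fails for every $C$, there are indices $n_j\to\infty$ with $e_{n_j}^{1-\theta}>jR_{n_j}$, so that $R_{n_j}\to0$. After extraction, $u_{n_j}\to b$. Then $v_{n_j}\to0$, $b\in\mathcal S$ and $E_\infty=F(b)$. For large $j$, the subadditivity of $s\mapsto s^{1-\theta}$, the inequality $2-2\theta\ge1$ and (9) give

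$$e_{n_j}^{1-\theta}\le\|v_{n_j}\|^{2-2\theta}+|F(u_{n_j})-F(b)|^{1-\theta}\le(1+\nu_b^{-1})R_{n_j},$$

a contradiction. □

We come to the main result.

**Theorem 3.2.** *Assume (2), (3), (4), (9) and $\beta<\frac\theta{1-\theta}$. Let $(u_n,v_n)$ solve (5) with $(u_n)$ bounded. Then there is $u_\infty\in\mathcal S$ such that $u_n\to u_\infty$ and $v_n\to0$. If $\theta<\frac12$,*

$$\|u_n-u_\infty\|+\|v_n\|=O\Big(t_n^{-\frac{\theta-\beta(1-\theta)}{1-2\theta}}\Big)=O\Big(n^{-\frac{\theta-\beta(1-\theta)}{(1-2\theta)(1+\beta)}}\Big).$$

*If $\theta=\frac12$, the left-hand side is $O\big(\exp(-\kappa t_n^{1-\beta})\big)$ for some $\kappa>0$.*

*Proof.* We estimate the remaining length $\sum_{k\ge n}\sigma_k$, for $n$ large enough.

*The case $\theta<\frac12$.* Put

$$\mu=\gamma+\theta-1=\frac{\theta-\beta(1-\theta)}{1+\beta}>0,\qquad \rho=\frac\mu{1-2\theta},\qquad \ell_n=\sum_{k=n}^{2n-1}\sigma_k.$$

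For $n\le k<2n$, the monotonicity of $(e_k)$, (10) and (7) give $\Delta t_k\,e_{2n}^{1-\theta}\le C\Delta t_kR_{k+1}\le C\sigma_k$. Summing over $k$ and using $t_{2n}-t_n=c_1(2^\gamma-1)n^\gamma$, we get the first of the inequalities

$$n^\gamma e_{2n}^{1-\theta}\le C\ell_n,\qquad\qquad \ell_n^2\le n\sum_{k=n}^{2n-1}\sigma_k^2\le\frac{n\,e_n}\delta. \tag{11}$$

The second is the Cauchy–Schwarz inequality followed by (6). Applying the second at the index $2n$, and then the first, we find

$$\ell_{2n}^{2-2\theta}\le C(n\,e_{2n})^{1-\theta}\le Cn^{-\mu}\ell_n. \tag{12}$$

Since $\rho(2-2\theta)=\rho+\mu$, the numbers $y_n=n^\rho\ell_n$ satisfy $y_{2n}^{2-2\theta}\le Ky_n$ for a constant $K$. Thus either $y_{2n}\le y_n$ or $y_{2n}^{1-2\theta}\le K$, and by induction the sequence $(y_{2^j})_j$ is bounded. For $2^j\le n<2^{j+1}$, it follows that

$$\sum_{k\ge n}\sigma_k\le\sum_{i\ge j}\ell_{2^i}\le C\sum_{i\ge j}2^{-i\rho}\le Cn^{-\rho}. \tag{13}$$

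*The case $\theta=\frac12$.* Here (10), (7) and (6) give $(\Delta t_n)^2e_{n+1}\le C(e_n-e_{n+1})$, that is, $e_{n+1}\le e_n/(1+C^{-1}(\Delta t_n)^2)$. Put $s=2\gamma-1=\gamma(1-\beta)>0$. As $(\Delta t_n)^2\sim\gamma^2c_1^2n^{s-1}$, iteration yields $e_n\le C\exp(-4\lambda n^s)$ for some $\lambda>0$. By (6), $\sigma_k\le C\exp(-2\lambda k^s)$, whence

$$\sum_{k\ge n}\sigma_k\le C\exp(-\lambda n^s)\sum_{k\ge0}\exp(-\lambda k^s)\le C\exp(-\lambda n^s). \tag{14}$$

*Conclusion.* In both cases $\sum\sigma_k<\infty$, so $(u_n,v_n)$ has a limit $(u_\infty,v_\infty)$. By (7), $\sum\Delta t_kR_{k+1}<\infty$, while $\sum\Delta t_k=\infty$. The limit $\|v_\infty\|+\|\nabla F(u_\infty)\|$ of $(R_n)$ must therefore be $0$. Finally $\|u_n-u_\infty\|+\|v_n\|\le\sum_{k\ge n}\sigma_k$, and the rates are (13) and (14) with $n=(t_n/c_1)^{1+\beta}$. □

**Remark 3.3.** Theorem 3.7 of [7] has the same grid, damping and range of $\beta$. It assumes in addition that $\nabla F$ is $c_F$-Lipschitz and that $\mathcal S=\operatorname{argmin}F\ne\emptyset$, so it is a special case of theorem 3.2. Its rate [7, (25)] is the polynomial one above, stated for $\|u_n-u_\infty\|$. That formula has no meaning at $\theta=\frac12$, where our estimate is faster than any power of $n$.

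## 4 An example

The potential $F(x)=(\|x\|^2-1)^2$ on $\mathbb R^2$ is studied numerically in [7, section 4.2]. It lies outside the theorem proved there, since its gradient is not globally Lipschitz and the origin is a critical point but not a minimizer.

Its Hessian $4(\|x\|^2-1)I+8xx^{T}$ is at least $-4I$, so (2) holds with $c_F=4$. The set $\mathcal S$ consists of the unit circle and the origin. From $\|\nabla F(x)\|=4\|x\|\,\big|\|x\|^2-1\big|$ we get

$$\|\nabla F(x)\|\ge2F(x)^{1/2}\quad\text{if }\|x\|\ge\tfrac12,\qquad\qquad \|\nabla F(x)\|\ge3\|x\|\ge2|F(x)-F(0)|^{1/2}\quad\text{if }\|x\|\le\tfrac12.$$

Hence (9) holds with $\theta=\frac12$.

Take $a(t)=(1+t)^{-\beta}$ with any $\beta\in(0,1)$, and the grid (4) with $c_1^{1+\beta}<(1+\beta)/2$. Since $F$ is coercive, remark 2.2 and theorem 3.2 show that the scheme has a solution for all initial data, and that every solution converges to an equilibrium at a rate $O(\exp(-\kappa t_n^{1-\beta}))$, where $\kappa>0$ may depend on the solution.
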